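\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{\small\sc Proposition}
\newtheorem{assumption}{\small\sc Assumption}
\newtheorem{lemma}{\small\sc Lemma}
\newtheorem{definition}{\small\sc Definition}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\bigskip\noindent\emph{Proof of #1.}\par\smallskip}

\title{Distribution-Free Power Analysis for Local Average Treatment Effects in Balanced Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bansak (2020) gave a sample size formula for detecting a local average treatment effect (LATE) that needs only a standardized effect size and a compliance rate. It rests on a normal approximation. This study determines what those two inputs guarantee in a balanced experiment when outcomes are assumed only to have finite variance. For the Wald test at any level $\alpha\le0.05$ and any target power of at least $0.8$, the required sample size is found exactly in the limit of small effect sizes. It follows a Poisson formula. At the 5\% level, 80\% power requires 4.28 times the recommended sample, and the recommended sample can deliver power below 52\%. A different test can avoid this loss. If $\alpha$ is below an absolute constant (not computed here) and the type-II error tolerance lies between $\alpha/2$ and $1/4$, a randomized test attains the normal-theory sample size, up to an additive term depending only on the error tolerances. This guarantee holds in finite samples for every outcome distribution, and the test keeps its level whenever treatment leaves the compliers' outcome distribution unchanged. For effect sizes up to 2, no such test can improve on the normal-theory sample size.
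\end{abstract}

\section{Introduction}

A power analysis is a promise about data that have not yet been collected. Researchers prefer methods with few inputs, since little is known about the outcome when a study is designed. Yet the fewer the inputs, the more populations the promise has to cover. This tension is acute in experiments with noncompliance, where the outcome distribution is a mixture over groups that cannot be observed in advance.

Consider an experiment in which each unit has potential outcomes $Y(0),Y(1)\in\mathbb R$ and potential treatment uptakes $D(0),D(1)\in\{0,1\}$. A unit given assignment $Z\in\{0,1\}$ reveals $D=D(Z)$ and $Y=Y(D)$. Units with $D(1)>D(0)$ are compliers, and $\pi$ denotes their share. The local average treatment effect \citep{ia,air} and its standardized effect size are
$$\tau=E[Y(1)-Y(0)\mid D(1)>D(0)],\qquad \kappa=\tau/\sigma,\qquad \sigma^2=E[\Var(Y\mid Z)].$$
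For error tolerances $\alpha$ and $\beta$, write $c^*=\Phi^{-1}(1-\alpha/2)$, $z^*=\Phi^{-1}(1-\beta)$ and $M^*=c^*+z^*$. For equal assignment probabilities, \citet{bansak} recommends the sample size
\begin{equation}\label{eq:bansak}
N=\frac{4M^{*2}}{\kappa^2\pi^2}\Big(1+\frac\kappa2\sqrt{1-\pi^2}\Big)^2
\end{equation}
as a conservative choice for the Wald test that requires no distributional assumptions. The derivation bounds the asymptotic variance of the estimator over all populations with the given $(\kappa,\pi)$, and then applies a normal approximation. The first step is uniform over these populations, but the second is not. It is therefore unclear how large a sample the inputs $(\kappa,\pi)$ actually justify.

This study gives two answers. The first concerns the Wald test. As $\kappa\to0$, for $\alpha\le0.05$ and $\beta\le0.2$, the multiplier $M^*$ must be replaced by exactly
\begin{equation}\label{eq:MW}
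M_W=\frac{1+c^*-\lambda}{\sqrt\lambda},\qquad \lambda=-\log(1-\beta).
\end{equation}
The required sample size thus grows like $1/\beta$, where \eqref{eq:bansak} grows like $\log(1/\beta)$.

The second answer concerns the best possible test. For $\kappa\le2$, every test that is valid under the null hypothesis of no distributional effect needs $N\ge4M^{*2}/(\kappa\pi)^2$. For sufficiently small $\alpha$, and $\alpha/2\le\beta\le1/4$, an explicit test needs only $2M^{*2}$ further units, whatever the outcome distribution. In this range the limit to which \eqref{eq:bansak} can be improved is therefore known to within an additive term, with no large-sample approximation.

Section 2 sets out the framework and discusses earlier work. Section 3 treats the Wald test, and Section 4 treats general tests. Section 5 compares the resulting sample sizes, and Section 6 concludes. Proofs are in Appendix A.

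\section{Power in the LATE Context}

\subsection{Design and Effect Sizes}

The notation above incorporates the exclusion restriction and the absence of interference. Two further assumptions are maintained throughout.

\begin{assumption}[Monotonicity and Finite Variance]
$D(1)\ge D(0)$, $\pi>0$, and $0<\sigma^2<\infty$.
\end{assumption}

\begin{assumption}[Balanced Design]
The $N=2n$ units are independent draws from the population, and $n$ of them, chosen at random, are assigned to each arm.
\end{assumption}

\begin{definition}
For $\kappa>0$ and $0<\pi\le1$, let $\mathcal P(\kappa,\pi)$ be the set of all populations with effect size $\kappa$ and compliance rate $\pi$. The power of a test is the probability that it declares a positive effect. Its worst-case power is the infimum of its power over $\mathcal P(\kappa,\pi)$.
\end{definition}

As in the derivation of \eqref{eq:bansak}, rejections with the wrong sign are not counted as detections.

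Let $\hat\gamma$ and $\hat\pi$ be the differences between the arm means of $Y$ and of $D$. They estimate $\gamma=\pi\tau$ and $\pi$. The Wald estimator is $\hat\tau=\hat\gamma/\hat\pi$, with residuals $\hat\epsilon_i=Y_i-\bar Y-\hat\tau(D_i-\bar D)$. In a balanced design the robust and homoskedastic plug-in standard errors both equal $\|\hat\epsilon\|/(n|\hat\pi|)$, where $\|\cdot\|$ is the Euclidean norm. The Wald test declares a positive effect when $\hat\tau$ exceeds $c^*$ standard errors.

It will be convenient to match the units of the two arms at random. Let $X_1,\dots,X_n$ be the differences in outcome, arm 1 minus arm 0. They are independent and identically distributed (i.i.d.) with mean $\kappa\pi\sigma$ and variance $2\sigma^2$.

\subsection{Limitations of Existing Results}

Power analysis by standardized effect sizes is developed in \citet{cohen}. \citet{jo} showed that power under noncompliance depends on the outcomes of the noncompliers, and \citet{bansak} bounded this dependence. These calculations use normal models or normal approximations. Studentized statistics are known to behave differently when a few observations dominate \citep{logan,chen}, and their normal approximation is not uniform over distributions with finite variance \citep{novak}. The appearance of rare two-point variables as extremal cases for tail probabilities of sums goes back at least to \citet{samuels}. I am not aware of an exact worst-case power formula in this literature, even under full compliance.

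A second literature replaces the sample mean. \citet{catoni}, with known variance, and \citet{lv}, with unknown variance, construct estimators whose error is at most $(1+o(1))\sqrt{2\log(1/\alpha)}$ standard errors with probability $1-\alpha$, as $\alpha\to0$ and $\log(1/\alpha)/n\to0$. \citet{vpz} obtain exact exponential rates. Such bounds agree with normal theory to leading order. They also do not supply a test when only $\kappa$ is specified, since the standard error is then unknown and cannot be bounded from the data; see \citet{hmn} on this obstacle. \citet{zd} give mean tests that are valid in finite samples, but their agreement with Gaussian power is asymptotic. A sample size guarantee requires both error probabilities to be controlled at the same finite $N$.

\section{The Worst-Case Power of the Wald Test}

\subsection{A Poisson Power Formula}

For $a>0$, let $\lambda(a)$ be the positive solution of $a\sqrt\lambda+\lambda=1+c^*$.

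\begin{proposition}\label{p:wald}
Let $\kappa\to0$ and $\kappa\pi\sqrt N/2\to a\in(0,\infty)$, where $\pi$ may vary with $\kappa$.
\begin{enumerate}
\item[(i)] The limit superior of the worst-case power of the Wald test is at most $e^{-\lambda(a)}$.
\item[(ii)] If $\alpha\le0.05$ and $e^{-\lambda(a)}\ge0.8$, the worst-case power converges to $e^{-\lambda(a)}$.
\end{enumerate}
\end{proposition}

In the least favourable population, treatment helps almost every complier by the same small amount and does great harm to a rare few. The number of harmed units in the sample is approximately Poisson with mean $\lambda(a)$. One such unit lowers the estimate and raises the standard error by just enough to prevent rejection. Part (ii) shows that no other population is worse.

This population has one-sided noncompliance, and its never-takers have a lower mean outcome than its compliers. Hence the ordered means assumption, which \citet{bansak} uses to reduce \eqref{eq:bansak}, does not change the conclusion. With $\pi=1$, the proposition gives the worst-case power of the two-sample $t$-test.

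\subsection{Solving for the Sample Size}

Let $\alpha\le0.05$ and $\beta\le0.2$. By Proposition \ref{p:wald}, a sample of size $N\sim4a^2/(\kappa\pi)^2$ guarantees power $1-\beta$ in the limit if and only if $a\ge M_W$, with $M_W$ as in \eqref{eq:MW}. The required sample size and minimum detectable effect size are therefore
$$N\sim\frac{4M_W^2}{\kappa^2\pi^2},\qquad \kappa\sim\frac{2M_W}{\pi\sqrt N}.$$
Formula \eqref{eq:bansak} corresponds to $a=M^*$. For $\alpha=0.05$ and $\beta=0.2$ this gives $\lambda(a)\approx0.669$, so the limiting worst-case power is below $0.52$.

\section{Relaxing the Choice of Test}

\subsection{A Lower Bound for All Tests}

No test has nontrivial power while controlling its level over all populations with $\tau=0$, because moving a vanishing fraction of compliers far enough cancels any effect \citep{bs}. Finite-sample validity is therefore required here under the usual null hypothesis of permutation inference.

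\begin{definition}
A test is valid if it declares a positive effect with probability at most $\alpha/2$ whenever $Y(0)$ and $Y(1)$ have the same distribution among compliers.
\end{definition}

Applying a valid test to both $Y$ and $-Y$ gives a two-sided test of level $\alpha$. Under this null hypothesis the $X_i$ are symmetric about zero. The following benchmark is a Neyman--Pearson calculation.

\begin{proposition}\label{p:lower}
Let $\kappa\le2$ and $\beta\le1/2$. A valid test with worst-case power at least $1-\beta$ requires $N\ge4M^{*2}/(\kappa\pi)^2$.
\end{proposition}

\subsection{A Test That Searches over Scales}

Fix tuning constants $0<z\le c$, and put
$$M=c+z,\qquad p=z/M,\qquad A=cM/2,\qquad \eta=1/200.$$
Let $y(u)=u-u^2/2$ and $\clip(u)=\max\{-1,\min\{u,1\}\}$. For $|u|\le1$ define
$$f(u)=-\frac1p\log\{1-p\,y(u)\},\qquad g(u)=f(u)+\eta u^4 .$$
For each scale $s\ge0$, set
$$\xi_i(s)=\clip(sX_i),\qquad G(s)=\sum_ig(\xi_i(s)),\qquad V(s)=\sum_i\xi_i(s)^2 .$$

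\begin{definition}
The scale-search test declares a positive effect if $G(s)\ge A$ for some $s$ with $V(s)\le2M^2$.
\end{definition}

The logarithm of a quadratic is borrowed from \citet{catoni}, and the use of a clipped sum of squares to set the scale from \citet{lv}. The search over $s$ removes the need to estimate $\sigma$. Power can be computed at the unknown correct scale, and the cost of searching arises only under the null hypothesis, where it is controlled by symmetry.

\begin{proposition}\label{p:explicit}
Under the null hypothesis, the scale-search test declares a positive effect with probability at most $(9/8+cM)e^{-c^2/2}$. If $N\ge4M^2/(\kappa\pi)^2+2M^2$, its worst-case power is at least $1-e^{-z^2/2}-e^{-0.38M^2}$.
\end{proposition}

\subsection{Narrowing the Bounds}

To reach the normal tail probabilities themselves, two effects must be removed. One is skewness, and the other is the discreteness of lattice outcomes. Let $U$ be independent of the data, with a fixed even density that decays faster than every power and has Fourier transform supported in $[-1/200,1/200]$. (The normalized square of the Fourier transform of a narrow, smooth, even bump function is such a density.) Put
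\begin{equation}\label{eq:B}
B(s)=\clip\Big(M^{-2}\sum_i\big\{\xi_i(s)^3/6+U|\xi_i(s)|^3\big\}\Big).
\end{equation}
The \emph{corrected test} is the scale-search test with $G+B$ in place of $G$, and with $c=c^*$ and $z=z^*$. It does not use $\kappa$, $\pi$ or $\sigma$.

\begin{proposition}\label{p:exact}
There is an absolute constant $\alpha_0>0$ such that, if $\alpha\le\alpha_0$ and $\alpha/2\le\beta\le1/4$, the corrected test is valid for every $N$. Moreover, for every $\kappa$ and $\pi$, its worst-case power is at least $1-\beta$ whenever
$$N\ge\frac{4M^{*2}}{\kappa^2\pi^2}+2M^{*2}.$$
\end{proposition}

This exceeds the lower bound of Proposition \ref{p:lower} by $2M^{*2}$. It is smaller than \eqref{eq:bansak} whenever $\kappa\pi^2<2\sqrt{1-\pi^2}$, which includes all designs with $\kappa\le1$ and $\pi\le0.9$.

The corrected test also has the usual asymptotic level at any fixed population with $\tau=0$. There $\max_iX_i^2/\sum_iX_i^2\to0$ in probability, so the maximized statistic is
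$$\max_{0\le t\le\sqrt2M}\{tT-(1-p)t^2/2\}+o_P(1),\qquad T=\textstyle\sum_iX_i/\|X\|.$$
The displayed maximum exceeds $A$ exactly when $T>c^*$, an event whose probability tends to $\alpha/2$.

\section{Overview and the Results in Context}

Table \ref{tab} compares the multipliers at the 5\% level. The entries for the scale-search test follow from Proposition \ref{p:explicit} with $(c,z)=(3.68,1.80)$, $(3.70,2.15)$ and $(3.71,2.45)$. Even these crude bounds are below the exact requirement of the Wald test.

\begin{table}[ht]
\centering\small
\caption{Multipliers $a$ in $N\approx4a^2/(\kappa\pi)^2$, for $\alpha=0.05$ and $\kappa\to0$}\label{tab}
\begin{tabular}{lccc}
\toprule
Target power & 0.80 & 0.90 & 0.95\\
\midrule
Normal theory, $M^*$ (lower bound for valid tests) & 2.80 & 3.24 & 3.60\\
Scale-search test (sufficient) & 5.48 & 5.85 & 6.16\\
Wald test, $M_W$ (necessary and sufficient) & 5.79 & 8.79 & 12.84\\
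\midrule
Wald sample size relative to \eqref{eq:bansak} & 4.28 & 7.36 & 12.69\\
Upper bound on worst-case Wald power at \eqref{eq:bansak} & 0.52 & 0.58 & 0.63\\
\bottomrule
\end{tabular}
\end{table}

For a sense of scale, take $\kappa=0.1$ and $\pi=0.63$, values that \citet{bansak} uses for the National JTPA Study, and suppose the design is balanced. For 80\% power, \eqref{eq:bansak} gives about 8,500 units, and the limiting formula of Section 3 gives about 33,800. The populations responsible for the difference are extreme, and a researcher may have good reason to rule them out. Doing so, however, uses information about tails that $(\kappa,\pi)$ does not contain.

\section{Conclusion}

An effect size and a compliance rate are enough for a distribution-free power analysis, but the correct formula depends on the test. For the Wald test with small effects and conventional tolerances, it is a Poisson formula. For the best valid test at sufficiently small levels, it is the normal formula up to an additive term.

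Two limitations remain. Proposition \ref{p:wald} is a limit theorem and does not give the worst case at a fixed $\kappa$. The constant $\alpha_0$ has not been computed, and the present proof would give a very small value. At $\alpha=0.05$ and 80\% power, the best multiplier is shown only to lie between 2.80 and 5.48.

\clearpage
\section*{Appendix A: Proofs}

\pf{Proposition \ref{p:wald}}

The hypotheses imply $\pi\sqrt n\to\infty$, so $\hat\pi/\pi\to1$ in probability along any sequence of populations. When $\hat\pi>0$, the test declares a positive effect if and only if $n\hat\gamma>c^*\|\hat\epsilon\|$.

(i) Fix $0<\lambda<\lambda(a)$. Let all noncompliers be never-takers. Let $Y(0)=0$ and $Y(1)=1-jn\pi I$, where $I$ is an independent Bernoulli variable with mean $\lambda/(n\pi)$. Then $\tau=1-j\lambda$ and $2\sigma^2\sim\lambda j^2n\pi^2$. Hence $(\tau/\sigma)\pi\sqrt{n/2}$ converges, locally uniformly in $j>0$, to $(1-j\lambda)/(j\sqrt\lambda)$. By the intermediate value theorem, $j=j_n$ can be chosen so that the effect size is exactly $\kappa$ and
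$$1/j_n\to a\sqrt\lambda+\lambda<1+c^*.$$
The number $K$ of treated units with $I=1$ converges in law to a Poisson variable with mean $\lambda$. Also $\hat\tau=O_P(1)$, and
$$n\hat\gamma=n\pi\{1-j_nK+o_P(1)\},\qquad \|\hat\epsilon\|=j_nn\pi\sqrt K+O_P(\sqrt n).$$
A positive declaration therefore requires $K+c^*\sqrt K\le1/j_n+o_P(1)$. The probability that this holds with $K\ge1$ tends to zero. So the power is at most $e^{-\lambda}+o(1)$. Let $\lambda\uparrow\lambda(a)$.

(ii) The main step is the following inequality.

\begin{lemma}\label{l:jump}
Fix $0<\rho\le0.506$, $0<\lambda\le0.224$ and $\varepsilon>0$, and let $w(x)=\rho x+(1-\rho)x^2$. As $n\to\infty$, uniformly over i.i.d.\ $x_1,\dots,x_n$ with $nEx_1^2\le\lambda$,
$$P\Big(\sum_i\{w(x_i)-Ew(x_i)\}<1-\lambda+\varepsilon\Big)\ge e^{-\lambda}-o(1).$$
\end{lemma}

Since $\lambda(a)\le-\log0.8<0.224$, we may fix $\lambda\in(\lambda(a),0.224]$. Take any sequence of populations in $\mathcal P(\kappa,\pi)$. Put $s=\{\lambda/(2n\sigma^2)\}^{1/2}$ and $x_i=s(\gamma-X_i)$. Then $Ex_i=0$, $nEx_i^2=\lambda$, and $sn\hat\gamma=a\sqrt\lambda-\sum_ix_i+o(1)$.

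Let $e_{1i},e_{0i}$ be the outcomes in pair $i$ minus their expectations. The residuals $\hat\epsilon$ have mean zero within each arm, so the triangle inequality gives
$$\|\hat\epsilon\|\le\Big\{\sum_i(e_{1i}^2+e_{0i}^2)\Big\}^{1/2}+|\hat\tau|\sqrt{n/2}.$$
The last term is $o_P(1)\,n|\hat\gamma|$. Further, $s^2\sum_i(e_{1i}^2+e_{0i}^2)=\sum_ix_i^2+2s^2\sum_ie_{1i}e_{0i}$, and the cross term has mean zero and variance $O(1/n)$. Thus $s\|\hat\epsilon\|\le(1+\sum_ix_i^2)/2+o_P(1)$. Outside an event of vanishing probability, failure to declare a positive effect implies
$$\sum_ix_i+\frac{c^*}2\sum_ix_i^2\ge a\sqrt\lambda-\frac{c^*}2-o_P(1).$$
Multiply by $\rho=2/(2+c^*)\le0.506$ and subtract the mean $(1-\rho)\lambda$. Since $a\sqrt\lambda>1+c^*-\lambda$, there is an $\varepsilon>0$ for which the result reads
$$\sum_i\{w(x_i)-Ew(x_i)\}\ge1-\lambda+2\varepsilon-o_P(1).$$
By Lemma \ref{l:jump}, the power is at least $e^{-\lambda}-o(1)$. Let $\lambda\downarrow\lambda(a)$ and combine with (i). $\square$

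\pf{Lemma \ref{l:jump}}

Call an observation \emph{large} if $w>1/2$, and in that case put $t=(1-w)_+\in[0,1/2]$. Then
\begin{equation}\label{eq:cost}
w^2\le\tfrac23x^2\quad\text{if }w\le\tfrac12,\qquad\quad x^2\ge w-0.34t\ge1-1.34t\ge0.33\quad\text{if }w>\tfrac12 .
\end{equation}
For the first claim, $w^2>\frac23x^2$ implies $\rho+(1-\rho)|x|>0.816$. This gives $|x|>0.62$ and $|w|>1/2$, and hence $w>1/2$ because $w\ge-0.13$ everywhere. For the second claim, if $w>1$ then $|x|>1$ and $x^2\ge w$. If $w\le1$, use $2/(2-\rho)\le1.34$ and the identity
$$\frac2{2-\rho}(1-w)-(1-x^2)=\frac{\rho}{2-\rho}(1-x)^2 .$$

Let $\nu$ be $n$ times the law of $w(x_1)$ restricted to $(1/2,\infty)$, and let $\mu$ be its mass. Define
$$v=\lambda-\int(w-0.34t)\,d\nu .$$
By \eqref{eq:cost}, $\mu<1$, $0\le v\le\lambda$, and
\begin{equation}\label{eq:budget}
nE[w^2;w\le\tfrac12]\le\tfrac23v,\qquad \int w\,d\nu\ge\lambda-v,\qquad \int(1-1.34t)\,d\nu\le0.224-v .
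\end{equation}

Condition on the set of large observations, and suppose it has at most one element. The other observations are then i.i.d. Their $w$-values have mean $O(n^{-1/2})$ each. Their sum has mean $nE[w;w\le\frac12]+O(n^{-1/2})$ and variance at most $\frac23v/(1-\mu/n)$. After centring and division by a factor $1+O(n^{-1/2})\ge1$, this sum becomes a sum $S$ of independent centred variables, each at most $1/2$, with $\Var S\le2v/3$. By \eqref{eq:budget}, for large $n$ the event in the lemma occurs in each of the following cases:
\begin{itemize}
\item there is no large observation, and $S\le1-v$;
\item there is exactly one, with $w<1$, and $S\le t-v$.
\end{itemize}

For the first case we use an inequality of \citet{bentkus}, in the form given by \citet{pinelis}. If $S'$ is a sum of independent centred variables, each at most 1, with total variance at most $r$, then $E(S'-b)_+^2\le E(K-r-b)_+^2$ for all real $b$, where $K$ is Poisson with mean $r$. Take $S'=2S$, $r=8v/3$ and $b=1-r$. Then
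$$P(S>1-v)\le\frac{E(K-1)_+^2}{(1+2v/3)^2}=\frac{1-r+r^2-e^{-r}}{(1+2v/3)^2}\le\frac{r^2}2\cdot\frac{1+8v/9}{(1+2v/3)^2}\le\frac{32}9v^2 .$$
For the second case, Cantelli's inequality gives $P(S\le t-v)\ge q(t)$, where
$$q(t)=\frac{(t-v)^2}{(t-v)^2+2v/3}\quad(t>v),\qquad q(t)=0\quad(t\le v).$$
The probability in the lemma is therefore at least $e^{-\mu}\{1-\frac{32}9v^2+\int q\,d\nu\}-o(1)$. It remains to prove
\begin{equation}\label{eq:goal}
e^{\mu-\lambda}\le1-\tfrac{32}9v^2+\int q\,d\nu .
\end{equation}

Put $h=1.34\int t\,d\nu$. By \eqref{eq:cost} and the definition of $v$, $\mu-\lambda\le h-v$. Since $1.34t\le2.031(1-1.34t)$ on $[0,1/2]$, \eqref{eq:budget} gives $h\le2.031(0.224-v)$. The function
$$v\mapsto1.34\int_0^1\exp\{-v+2.031u(0.224-v)\}\,du$$
is convex. It is below $1.7$ at $v=0$ and below $1.08$ at $v=0.224$, so it is at most $1.7-2.5v$ in between. As $e^h=1+h\int_0^1e^{uh}du$, it follows that
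\begin{equation}\label{eq:lin}
e^{\mu-\lambda}\le e^{-v}+(1.7-2.5v)\int t\,d\nu .
\end{equation}

Next, for $0\le t\le1/2$,
\begin{equation}\label{eq:pt}
(1.7-2.5v)t-4.4v(1-1.34t)\le L:=1.7t-2.7v\le q(t).
\end{equation}
The first inequality follows from $t\le1/2$. For the second we may assume $L>0$. Then $t-v=(L+v)/1.7$, and since $\frac23(1.7)^2<2$ it suffices to show $(L+v)^2(1-L)\ge2vL$. If $L\le1/2$, this follows from $(L+v)^2\ge4vL$. Otherwise $1/2<L\le0.85-2.7v$. By concavity, $L(1-L)\ge0.63(0.85-L)$ on $[0.5,0.85]$, so $L(1-L)\ge1.7v$. Hence
$$(L+v)^2(1-L)/L\ge L(1-L)+2v(1-L)\ge1.7v+0.3v,$$
which proves \eqref{eq:pt}.

Integrating \eqref{eq:pt} and using \eqref{eq:budget} and \eqref{eq:lin},
$$e^{\mu-\lambda}-\int q\,d\nu\le1-v+\tfrac12v^2+4.4v(0.224-v)\le1-3.9v^2 .$$
This implies \eqref{eq:goal}. $\square$

\pf{Proposition \ref{p:lower}}

Let $\delta=\kappa\pi$, and let $\varphi_0,\varphi_1$ be the normal densities with variance 1 and means $0,\delta$. Since $\int\min(\varphi_0,\varphi_1)=2\Phi(-\delta/2)\ge1-0.4\delta\ge1-\pi$, there is a function $0\le q\le\min(\varphi_0,\varphi_1)$ with integral $1-\pi$. Take a population with no always-takers, in which the never-takers' outcomes have subdensity $q$ and the compliers' $Y(d)$ has subdensity $\varphi_d-q$. The outcome densities in the two arms are $\varphi_0$ and $\varphi_1$, so this population lies in $\mathcal P(\kappa,\pi)$.

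For a null population, let $Y(0)=Y(1)=Y$ be normal with mean $\delta/2$ and variance 1. Let a unit be a never-taker with probability $q(Y)/\varphi_1(Y)$, and a complier otherwise. The law of $D$ given $(Y,Z)$ is the same in both populations. The likelihood ratio is thus that of $N$ independent normal observations, each shifted by $\pm\delta/2$. By the Neyman--Pearson lemma, a valid test has power at most $\Phi(\delta\sqrt N/2-c^*)$. $\square$

\pf{Proposition \ref{p:explicit}}

Let $g_o(u)=\{g(u)-g(-u)\}/2$ be the odd part of $g$, and put $W(s)=\sum_i\xi_i(s)^4$. Under the null hypothesis we always condition on $|X_1|,\dots,|X_n|$. The signs are then independent and uniform, and $V$ and $W$ are nonrandom. Two lemmas are needed.

\begin{lemma}\label{l:g}
On $[0,1]$, $0<g_o'\le1$, and the logarithm of $\frac12\{e^{(1-p)g(u)}+e^{(1-p)g(-u)}\}$ has derivative at most $-4\eta u^3$. Consequently $g\le g_o$, and under the null hypothesis $Ee^{(1-p)G(s)}\le e^{-\eta W(s)}$.
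\end{lemma}

\begin{lemma}\label{l:max}
Let $\psi$ be smooth on $[-1,1]$ with $\psi(0)=0$ and odd part $bg_o$, where $b>0$. Suppose $e^{\psi(u)}+e^{\psi(-u)}$ is nonincreasing on $[0,1]$. Put $\mathcal E(s)=\exp\sum_i\psi(\xi_i(s))$. Under the null hypothesis, if $V(s_1)\le2M^2$, then
$$E\sup\{\mathcal E(s):s\ge s_1,\ V(s)\le2M^2\}\le\{1+b(M^2+\tfrac18)\}\,E\mathcal E(s_1).$$
\end{lemma}

Take $\psi=(1-p)g$ and $s_1=0$. Since $(1-p)A=c^2/2$ and $(1-p)M^2=cM$, Markov's inequality gives the first assertion.

For the second, the condition on $N$ says that $n(EX_1)^2\ge M^2EX_1^2$. Let $s_*=M/(nEX_1^2)^{1/2}$, $u=s_*X_1$ and $\xi=\clip(u)$. Then $nEu^2=M^2$ and $nEy(u)\ge M^2/2$. Define
$$\Gamma=\{nEy(\xi)-M^2/2\}+nE\xi^4 .$$
We have $y(\xi)-y(u)\ge(|u|-1)_+^2/2$, so the term in braces is nonnegative. Also $u^2-\xi^2\le2(|u|-1)_+^2+\xi^4$. Hence
\begin{equation}\label{eq:v}
0\le M^2-nE\xi^2\le4\Gamma .
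\end{equation}
Because $e^{-pg}=(1-py)e^{-p\eta u^4}$ and $1-py\ge3/4$, we have $Ee^{-pg(\xi)}\le1-pEy(\xi)-p\eta E\xi^4/2$. Therefore
\begin{equation}\label{eq:chern}
Ee^{-p\{G(s_*)-A\}}\le\exp(-z^2/2-p\eta\Gamma/2).
\end{equation}
Finally, $V(s_*)$ is a sum of independent variables in $[0,1]$, with mean at most $M^2$ and variance at most $\min(M^2,\Gamma)$. Bennett's inequality gives
\begin{equation}\label{eq:benn}
P\{V(s_*)>2M^2\}\le\min\{e^{-0.38M^2},\,(e\Gamma/M^2)^{M^2}\}.
\end{equation}
The test succeeds unless $G(s_*)<A$ or $V(s_*)>2M^2$, so \eqref{eq:chern} and \eqref{eq:benn} give the power bound. $\square$

\pf{Lemma \ref{l:g}}

Direct differentiation gives
$$g_o'(u)=\frac{1-pu^2/2}{1+p(1-p)u^2+p^2u^4/4}\in(0,1].$$
Hence $f(u)-f(-u)\le2u\le\log\frac{1+u}{1-u}-\frac23u^3$ for $0\le u<1$. Let $h(u)=\frac12\{e^{(1-p)f(u)}+e^{(1-p)f(-u)}\}$. Using $f\ge y$ and $p\le1/2$,
\begin{align*}
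h'(u)&=\tfrac{1-p}2\{(1-u)e^{f(u)}-(1+u)e^{f(-u)}\}\\
&\le-\tfrac14(1+u)e^{-u-u^2/2}(1-e^{-2u^3/3})\le-\tfrac14(0.44)(0.48)u^3\le-8\eta u^3 .
\end{align*}
So $0<h\le1$ and $(\log h)'\le-8\eta u^3$. Passing from $f$ to $g$ adds at most $4\eta u^3$ to this derivative. Integration gives the exponential bound. By Jensen's inequality the even part of $g$ is nonpositive. $\square$

\pf{Lemma \ref{l:max}}

The supremum is at most $\mathcal E(s_1)+\int\mathcal E'(s)_+\,ds$. Let $l(s)^2=\sum_iX_i^21\{s|X_i|<1\}$. Under the law with density proportional to $\mathcal E(s)$, the signs remain independent, and $(\log\mathcal E)'(s)$ has nonpositive mean and variance at most $b^2l(s)^2$. Its positive part thus has mean at most $b\,l(s)/2$. Since $E\mathcal E(s)$ is nonincreasing,
$$E\mathcal E'(s)_+\le\tfrac12b\,l(s)\,E\mathcal E(s_1).$$
The function $s\,l(s)$ increases at rate $l(s)$, and drops by at most 1 for each observation that becomes clipped. If $j$ observations are clipped at scale $s$, then
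$$\int_0^sl\le s\,l(s)+j\le s^2l(s)^2+\tfrac14+j=V(s)+\tfrac14 .$$
Combining the two displays proves the lemma. $\square$

\pf{Proposition \ref{p:exact}}

Here $c=c^*$, $z=z^*$ and $1/2\le z\le c$. Taking $\alpha_0$ small makes $M$ as large as needed. The constants $C$ and those implicit in $O(\cdot)$ are absolute. The derivatives of $g$ are bounded uniformly in $p$, and $g(u)=u-(1-p)u^2/2+O(|u|^3)$.

The exponential bounds above improve on the Gaussian exponents by multiples of $W$ and $p\Gamma$. The next lemma shows that the remaining error in the Gaussian tail is smaller than this gain, however small the gain is. It uses the classical methods of exponential tilting and smoothing \citep[Ch.~XVI]{feller}, with a smoothing width determined by the data.

\begin{lemma}\label{l:edge}
Let $\xi_1,\dots,\xi_n\in[-1,1]$ and $U$ be independent. Suppose that, for some $\Gamma\le M^{3/2}$,
$$0.9M^2\le\sum_iE\xi_i^2\le1.1M^2,\qquad |E\xi_i|\le CE\xi_i^2,\qquad \sum_iE\xi_i^4\le C\Gamma .$$
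Let $R$ be a constant plus $M^{-1}\sum_i\tilde g(\xi_i)$, where $\tilde g(u)$ is $g(u)$ or $-g(-u)$. Write $m=ER$, $d=\Var R-1$ and $k=M^{-3}\sum_iE\xi_i^3$, and define $B$ as in \eqref{eq:B}. For large $M$ and $1/2\le\theta\le M$,
\begin{multline*}
\frac{E[e^{\theta R};R+B/M\le0]}{e^{\theta^2/2}\Phi(-\theta)}\le e^{-\iota m}-\iota\Big(\frac{\theta d}2+\frac{\theta^2k}6\Big)\\
+O\Big((|m|+|d|)(|d|+\theta|k|)+\frac{\theta\Gamma}{M^2}\Big),
\end{multline*}
where $\iota\in(0,1/\theta]$ depends only on $\theta$.
\end{lemma}

We use repeatedly that $e^{\theta^2/2}\Phi(-\theta)$ is of exact order $1/\theta$ for $\theta\ge1/2$.

\medskip\noindent\emph{Step 1: power.} Work at the scale $s_*$, with $\xi$ and $\Gamma$ as in the proof of Proposition \ref{p:explicit}. If $\Gamma>M^{3/2}$, then $|B|\le1$, \eqref{eq:chern} and \eqref{eq:benn} bound the type-II error by
$$\exp(p-z^2/2-\eta z\sqrt M/2)+e^{-0.38M^2}.$$
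This is at most $\Phi(-z)=\beta$ for large $M$, because $z\le M/2$.

Suppose $\Gamma\le M^{3/2}$. Let $Q$ be the law with density proportional to $e^{-pG}$, and put $R=(G-A)/M$. By \eqref{eq:chern},
\begin{equation}\label{eq:tilt}
P(G+B<A)\le e^{-z^2/2-p\eta\Gamma/2}\,E_Q[e^{zR};R+B/M\le0].
\end{equation}
On $[-1,1]$,
\begin{align*}
ge^{-pg}&=y-\tfrac p2u^2+\big(\tfrac p2-\tfrac{p^2}6\big)u^3+\eta u^4+O(pu^4),\\
g^2e^{-pg}&=u^2-u^3+O(u^4),\qquad u^3e^{-pg}=u^3+O(u^4).
\end{align*}
By \eqref{eq:v} and Cauchy--Schwarz, $M^4/n=O(\Gamma)$ and $nE|\xi|^3\le M\sqrt\Gamma$. The normalizing constant is $Ee^{-pg(\xi)}=1+O(pM^2/n)$, so dividing by it changes a quantity of order $M^2$ by $O(p\Gamma)$. Also $0\le nE[y(\xi)-p\xi^2/2+\eta\xi^4]-A\le C\Gamma$. It follows that, under $Q$,
$$|k|\le\frac{C\sqrt\Gamma}{M^2},\qquad d=-Mk+O\Big(\frac\Gamma{M^2}\Big),\qquad -\frac{Cp\Gamma}M\le m-\Big(\frac{zM}2-\frac{z^2}6\Big)k\le\frac{C\Gamma}M .$$
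The same estimates give $nE_Q\xi^2=M^2+O(M\sqrt\Gamma)$, $nE_Q\xi=O(M^2)$ and $nE_Q\xi^4=O(\Gamma)$. So Lemma \ref{l:edge} applies with $\theta=z$.

The lower bound on $m$ gives $e^{-\iota m}\le1-\iota(zM/2-z^2/6)k+O(\Gamma/M^2)$. The terms linear in $k$ then cancel, since
$$\Big(\frac{zM}2-\frac{z^2}6\Big)k-\frac{zMk}2+\frac{z^2k}6=0.$$
The ratio in the lemma is therefore at most $1+C(z\Gamma+\Gamma^{3/2})/M^2\le1+CM^{-1/4}p\Gamma$. By \eqref{eq:tilt} and \eqref{eq:benn}, the type-II error is at most
$$\beta e^{-p\eta\Gamma/4}+\Gamma e^{-M^2}.$$
This is at most $\beta$, because $1-e^{-p\eta\Gamma/4}\ge\Gamma/(CM^{3/2})$ and $\beta\ge\Phi(-M/2)$.

\medskip\noindent\emph{Step 2: level, when fourth powers are large.} Assume the null hypothesis and condition on the magnitudes. Call $s$ \emph{active} if $M^2/10\le V(s)\le2M^2$. Suppose first that $W(s)>\sqrt M$ at every active scale; this includes the case of no active scale. A positive declaration requires $G(s)\ge A-1$.

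Apply Lemma \ref{l:max} with $\psi=(1-p)g$, starting at the first active scale. By Lemma \ref{l:g}, the active scales contribute probability at most $CM^2e^{-c^2/2-\eta\sqrt M}$.

For scales with $V(s)\le M^2/10$, take $b=5(1-p)$ and $\psi=bg_o-b^2g_o^2/2$. Lemma \ref{l:max} applies because $e^{-x^2/2}\cosh x$ decreases for $x\ge0$. At these scales $bG(s)\le\log\mathcal E(s)+b^2M^2/20$. They therefore contribute at most $CM^2e^{-bA+b^2M^2/20}=CM^2e^{-5c^2/4}$. The two contributions sum to less than $\Phi(-c)=\alpha/2$.

\medskip\noindent\emph{Step 3: reduction to one scale.} Otherwise $W(s_1)\le\sqrt M$ at some active $s_1$. For $0\le t\le8$ we have $V(ts_1)=t^2V(s_1)+O(W(s_1))$. So there is an $s_0\le4s_1$ with
$$V(s_0)=M^2,\qquad V(2s_0)>2M^2,\qquad W:=W(s_0)\le C\sqrt M .$$
Rescale so that $s_0=1$. Only $s\in(0,2]$ need be considered. Let $r_i=|\xi_i(1)|$, and let $\epsilon_i$ be the sign of $X_i$.

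Since $A=(1-p)\sum_ir_i^2/2$, the quantity $G(s)-sG(1)+As(s-1)$ is the sum over $i$ of
$$g(\xi_i(s))-s\,g(\xi_i(1))+\tfrac12(1-p)s(s-1)r_i^2 .$$
Each term is $O(r_i^3|s-1|)$. For $r_i\le1/2$ this follows from Taylor's theorem, and for $r_i>1/2$ from $|\xi_i(s)-\xi_i(1)|\le r_i|s-1|$. The terms with $r_i>M^{-1/4}$ thus sum to $O(M^{1/4}W|s-1|)$. Among the other terms, the parts even in $\epsilon_i$ sum to $O(W|s-1|)$. The odd parts sum in absolute value to at most $|s-1|\Lambda_0$, where
$$\Lambda_0=\int_0^2\Big|\sum_{r_i\le M^{-1/4}}\epsilon_ir_i^2g_o''(tr_i)\Big|\,dt .$$
The squared coefficients in this sum add up to at most $CW\min(M^{-1/2},W^{1/2})$. Hoeffding's inequality, and Jensen's inequality applied to the integral, give
$$P(\Lambda_0>M^{7/8}\sqrt W)\le2\exp\{-M^{7/4}\max(M^{1/2},W^{-1/2})/C\}\le We^{-M^2}.$$
Outside this event, for all $s\in(0,2]$,
$$|G(s)-sG(1)+As(s-1)|\le\Lambda|s-1|,\qquad \Lambda=2M^{7/8}\sqrt W .$$
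Since $\sum_ir_i^3\le M\sqrt W$, we also have
$$|B(s)-sB(1)|\le\min\{3,\Lambda_U|s-1|\},\qquad \Lambda_U=C(1+|U|)\sqrt W/M .$$
Hence $G(s)+B(s)\ge A$ implies
$$s\{G(1)+B(1)-A\}\ge A(s-1)^2-\Lambda|s-1|-\min\{3,\Lambda_U|s-1|\}.$$
As $A\ge M^2/4$, the right side is positive when $|s-1|\ge1/2$. Completing the square for the remaining $s$ gives
\begin{equation}\label{eq:one}
G(1)+B(1)\ge A-\Delta-\Delta_U,
\end{equation}
where $\Delta=CM^{-1/4}W$ and $\Delta_U=\min\{6,\,C(1+U^2)W/M^4\}$.

\medskip\noindent\emph{Step 4: level at that scale.} Let $Q$ now have density proportional to $e^{(1-p)G(1)}$. Put $R=\{G(1)-A+\Delta\}/M$ and $B=B(1)$. By Lemma \ref{l:g}, the probability of \eqref{eq:one} is at most
\begin{equation}\label{eq:null}
e^{-c^2/2-\eta W+\Delta}\,E_Q[e^{-cR};R+B/M\ge-\Delta_U/M].
\end{equation}
Under $Q$ the signs are independent, with means $\tanh\{(1-p)g_o(r_i)\}=(1-p)r_i+O(r_i^3)$. Hence $m=O(W/M)$, $d=O(W/M^2)$ and $k=O(W/M^3)$. Apply Lemma \ref{l:edge} to $-\xi_i$, $-U$ and $-R$, with $\theta=c$ and $\Gamma=W$. This gives
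$$E_Q[e^{-cR};R+B/M\ge0]\le e^{c^2/2}\Phi(-c)(1+CW/M).$$

It remains to treat the strip $-\Delta_U/M\le R+B/M<0$, on which $e^{-cR}\le e^7$. By Chebyshev's inequality, the clipping in \eqref{eq:B} takes effect with probability $O(W/M^2)$. When it does not, $R+B/M=R'+HU$, where $R'=R+\sum_i\xi_i^3/(6M^3)$ and $H=\sum_ir_i^3/M^3$. By the Berry--Esseen theorem, $R'$ falls in any interval of length $l$ with probability $O(H+l)$.

For an integer $j$, put $l_j=C(1+j^2)W/M^5$. On the strip, if $U\in[j,j+1)$, then $R'$ lies in a fixed interval of length $H+l_j$. Given $R'$, the variable $U$ lies in a subinterval of $[j,j+1)$ of length at most $\min(1,l_j/H)$. The probability of both events is at most $Cl_j$ times the supremum of the density of $U$ on $[j,j+1)$. Summing over $j$ gives $O(W/M^5)$. The strip therefore has $Q$-probability $O(W/M^2)$ in total.

By \eqref{eq:null} and Step 3, the conditional probability of a positive declaration is at most
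$$\Phi(-c)\,e^{-\eta W+\Delta}(1+CW/M)+We^{-M^2}\le\Phi(-c)\,e^{-\eta W/2}+We^{-M^2}.$$
This is at most $\Phi(-c)$, because $1-e^{-\eta W/2}\ge W/(C\sqrt M)$ and $c\le M$. $\square$

\pf{Lemma \ref{l:edge}}

Put $x_i=\xi_i/M$ and $w(x)=\tilde g(Mx)/M$, so that $w(0)=0$ and $|w'(x)-1|\le CM|x|$. Let
$$\ell=\sum_iEx_i^4,\qquad H=\sum_i|x_i|^3,\qquad b=\sum_ix_i^3/6+UH .$$
Then $M^2\ell=O(\Gamma/M^2)=O(M^{-1/2})$ and $EH^2=O(\ell)$. The hypotheses also give $\sum_i\Var x_i\ge1/2$ and $|d|\le1/2$.

Let $F(r)=e^{\theta r}1\{r\le0\}$. Treating $|b|\le1/M$ and $|b|>1/M$ separately shows that
$$e^{\theta R}1\{R+B/M\le0\}=(1-\theta b)F(R+b)+O(M^2b^2).$$
The remainder has mean $O(M^2\ell)$. Let $\varphi_R$ be the normal density with mean $m$ and variance $1+d$. We will show that
\begin{equation}\label{eq:edge}
E[(1-\theta b)F(R+b)]=\int_{-\infty}^0e^{\theta r}\Big\{\varphi_R-\frac k6(\varphi_R'''+\varphi_R'+\theta\varphi_R)\Big\}dr+O(M\ell).
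\end{equation}

\medskip\noindent\emph{A median scale.} Let $x_i'$ be an independent copy of $x_i$. The measure
$$\mu(\cdot)=\sum_iE[(x_i-x_i')^2;\ \max(|x_i|,|x_i'|)\in\cdot\,]$$
on $(0,\infty)$ has mass at least 1. Choose $h>0$ with $\mu(0,h]\ge1/2$ and $\mu[h,\infty)\ge1/2$. The latter bound implies $\sum_iE[x_i^2;|x_i|\ge h]\ge1/16$, and hence $h^2\le16\ell$. Since $H\ge h\sum_ix_i^21\{|x_i|\ge h\}$, Chebyshev's inequality gives $P(H<h/50)=O(\ell)$.

\medskip\noindent\emph{High frequencies.} Fix a smooth even cutoff equal to 1 on $[-1/4,1/4]$ and 0 outside $[-1/2,1/2]$. Define $F_1$ by multiplying the Fourier transform $1/(\theta-\ii\omega)$ of $F$ by this cutoff evaluated at $h\omega$. Then $F_1$ is the convolution of $F$ with a kernel of fixed $L^1$ norm, so $|F_1|\le C$.

Given the $x_i$, the density of $R+b$ multiplied by the weight $1-\theta b$ has Fourier transform supported in $|\omega|\le1/(200H)$. If $H\ge h/50$, the cutoff equals 1 on this set, and replacing $F$ by $F_1$ leaves the conditional expectation unchanged. If $H<h/50$, it changes it by $O(1)$. So $F$ may be replaced by $F_1$ at a cost of $O(\ell)$. The event $|U|>1/h$ may then be discarded at a cost of $O(h^2)=O(\ell)$.

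\medskip\noindent\emph{Low frequencies.} Fix $U=u$ with $|u|\le1/h$, and let $|\omega|\le1/(2h)$. Put $T=(1+|u|)(1+|\omega|)$ and $\chi_u(\omega)=E[(1-\theta b)e^{\ii\omega(R+b)}\mid U=u]$. We claim that
\begin{multline}\label{eq:cf}
\chi_u(\omega)=e^{\ii\omega m-(1+d)\omega^2/2}\Big[1+\frac k6\{(\ii\omega)^3+\ii\omega-\theta\}+u(\ii\omega-\theta)EH\Big]\\
+O(M\ell T^{11}e^{-\omega^2/50}).
\end{multline}
Write $b_i=x_i^3/6+u|x_i|^3$, $t_i=w(x_i)+b_i$ and $\phi_i=Ee^{\ii\omega t_i}$. As a function of $x_i\in[-h,h]$, $t_i$ has derivative in $[1/2,3/2]$. Since $1-\cos x\ge x^2/3$ for $|x|\le3/2$,
$$|\phi_i|^2\le1-\frac{\omega^2}{12}E[(x_i-x_i')^2;\ \max(|x_i|,|x_i'|)\le h].$$
Each index contributes at most $2/M^2$ to $\mu$. So the product of the $|\phi_i|$ is at most $e^{-\omega^2/50}$, even with one factor omitted. Expanding $b=\sum_ib_i$ gives $|\chi_u(\omega)|\le CTe^{-\omega^2/50}$. This proves \eqref{eq:cf} when $T^8\ell\ge1$.

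Suppose $T^8\ell<1$. Then $|\omega|E|t_i|\le CT\ell^{1/4}$ is uniformly small, so each $\log\phi_i$ can be expanded to third order, with total remainder $O(T^4\ell)$. The mean of $R+b$ is $m+k/6+uEH$, and its variance is $1+d+O((1+|u|)^2\ell)$. Its third cumulant is $k+O(M(1+|u|)^3\ell)$, where we use $|Ew(x_i)|\le CMEx_i^2$. Since $MT^4\ell\le M\sqrt\ell$ and $T^3\sqrt\ell$ are bounded, exponentiating gives
$$Ee^{\ii\omega(R+b)}=e^{\ii\omega m-(1+d)\omega^2/2}\big[1+\ii\omega(k/6+uEH)+(\ii\omega)^3k/6+O(MT^6\ell)\big].$$
By independence, $\chi_u(\omega)$ is this quantity multiplied by
$$1-\theta\sum_i\frac{E[b_ie^{\ii\omega t_i}]}{\phi_i}=1-\theta(k/6+uEH)+O(MT^2\ell).$$
Multiplying out proves \eqref{eq:cf}.

Now average \eqref{eq:cf} over $|u|\le1/h$. The term linear in $u$ vanishes by symmetry, and all moments of $U$ are finite. Integrate against the Fourier transform of $F_1$. In the Gaussian main term, the restriction on $u$ and the frequency cutoff can each be removed at a cost of $O(h^2)$. Fourier inversion then gives \eqref{eq:edge}.

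\medskip\noindent\emph{The Gaussian integral.} Let $\varphi$ be the standard normal density and $I_j=\int_{-\infty}^0e^{\theta r}\varphi^{(j)}(r)\,dr$. Then $I_0=e^{\theta^2/2}\Phi(-\theta)$, and integration by parts gives $I_{j+1}=\varphi^{(j)}(0)-\theta I_j$. Hence
$$I_2=-\theta I_1,\qquad I_3+I_1+\theta I_0=\theta^2I_1 .$$
Put $\iota=I_1/I_0=\varphi(\theta)/\Phi(-\theta)-\theta$. The standard bounds on Mills' ratio give $0<\iota\le1/\theta$.

The derivatives of $\varphi_R$ are bounded, and $\int F=1/\theta$. Expanding in $d$, and then in $m$ within the correction terms, shows that the integral in \eqref{eq:edge} equals
$$\int_{-\infty}^0e^{\theta r}\varphi(r-m)\,dr-I_1\Big(\frac{\theta d}2+\frac{\theta^2k}6\Big)+O\Big(\frac{(|m|+|d|)(|d|+\theta|k|)}\theta\Big).$$
The first term is a convolution of log-concave functions, so it is log-concave in $m$. Its logarithmic derivative at $m=0$ is $-\iota$, and it is therefore at most $I_0e^{-\iota m}$. Dividing by $I_0$ completes the proof. $\square$

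\end{document}
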